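\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dint}{\,\textup{d}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\ind}{\mathbf 1}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[Optimal norms for the probabilistic AGM inequality]{Optimal unconditional norms for the probabilistic\\ Arithmetic-Geometric Mean Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every suitably normalized unconditional norm on $\R^n$ dominates the geometric mean. We ask how likely it can be that this inequality is reversible, up to a fixed constant $\theta\in(0,1)$, at a uniform random point of the unit ball. For $\ell_p^n$-balls the sharp asymptotics are due to Kaufmann and Th\"ale. For $1\le p<\infty$ and $\theta\neq\theta_p:=(1+p)^{1/p}/e$ we optimize over all unconditional norms between the $p$-mean and the maximum norm, which for $p=1$ covers every unconditional norm after a diagonal scaling. Up to a factor $1+o(1)$ as $n\to\infty$, we find the smallest probability that reversal fails when $\theta<\theta_p$, and the largest probability that it succeeds when $\theta>\theta_p$. Both are asymptotically attained by the intersection of an $\ell_p^n$-ball with a cube whose size depends on $\theta$.
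\end{abstract}

\maketitle

\section{Introduction and Main Results}

For $x\in\R^n$ and $1\le p<\infty$, the $p$-generalized arithmetic-geometric mean ($p$-AGM) inequality reads
\begin{equation}\label{eq:AGM}
\Big(\prod_{i=1}^n|x_i|\Big)^{1/n}\le M_p(x):=\Big(\frac1n\sum_{i=1}^n|x_i|^p\Big)^{1/p}.
\end{equation}
Gluskin and Milman \cite{GM} observed that for $p=2$ its two sides are comparable on all but an exponentially small part of the Euclidean sphere. Aldaz \cite{Aldaz} identified the constant around which their ratio concentrates for $p=1,2$. For a uniform point of the $\ell_p^n$-ball, Kabluchko, Prochno and Vysotsky \cite{KPV} proved a central limit theorem around $e^{m_p}$, where $m_p=(\psi(1/p)+\log p)/p$ and $\psi$ is the digamma function, together with a large deviation principle with an explicit rate function $\mathcal I_p$. Th\"ale \cite{Thaele} treated moderate deviations. Kaufmann and Th\"ale \cite{KT} then obtained asymptotics of the kind introduced by Bahadur and Ranga Rao \cite{BR}: the probability that the ratio deviates beyond a fixed $\theta\ne e^{m_p}$ is asymptotic to a constant multiple of
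\begin{equation}\label{eq:KT}
n^{-1/2}e^{-n\mathcal I_p(\theta)}.
\end{equation}

In these results one norm serves both as the right-hand side of the inequality and as the source of randomness. Our aim is to find out how much can be gained by a better choice of this norm. A norm is called unconditional if it is invariant under sign changes of the coordinates. Let $\cN_{n,p}$ be the class of unconditional norms on $\R^n$ with
$$M_p(x)\le\|x\|\le\|x\|_\infty,\qquad x\in\R^n.$$
No invariance under permutations is assumed. Each of these norms dominates the geometric mean, with equality at $(1,\ldots,1)$. For $X$ uniformly distributed in the unit ball $K$ of $\|\cdot\|$ we study
$$\cR_n:=\frac{(\prod_{i=1}^n|X_i|)^{1/n}}{\|X\|}\in[0,1].$$
As in \cite{KT}, only the direction of $X$ matters, so one may equally use the cone measure of $K$ with any radial law that has no atom at zero. The choice $\|\cdot\|=M_p$ gives the ratio studied there.

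For $p=1$ the class imposes only a normalization, which goes back to Lozanovskii \cite{Loz}. Given any unconditional norm, rescale the coordinates so that $\prod|x_i|$ attains its maximum over $K$ at $(1,\ldots,1)$. Then $K$ contains $[-1,1]^n$ and is supported by the hyperplane $\sum x_i=n$, so the new norm lies in $\cN_{n,1}$. The law of the ratio, divided by its maximal value, is unchanged. In the same way $\cN_{n,p}$ contains a diagonal image of every unconditional norm that is $p$-convex with constant one.

To formulate the result we need some one-dimensional quantities. Put
$$\theta_p:=\frac{(1+p)^{1/p}}{e},\qquad \varphi(x):=\log x-\frac{x^p-1}{p},\qquad w_\lambda(x):=x^{\min\{\lambda,0\}},$$
where $x>0$ and $\lambda\in(-1,\infty)\setminus\{0\}$. Let $L_\lambda>1$ be the solution $L$ of
\begin{equation}\label{eq:L}
\int_0^Lw_\lambda(x)\,e^{|\lambda|(\varphi(x)-\varphi(L))}\dint x=\int_0^Lw_\lambda(x)\dint x,
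\end{equation}
and set
$$k_\lambda(x):=w_\lambda(x)\,e^{|\lambda|(\varphi(x)-\varphi(L_\lambda))},\qquad\Psi(\lambda):=\lambda\varphi(L_\lambda).$$
We write $\mu_\lambda$ and $\nu_\lambda$ for the probability measures on $(0,L_\lambda]$ with densities proportional to $k_\lambda$ and $w_\lambda$, respectively. For $\xi\sim\mu_\lambda$, let $\Sigma_\lambda$ be the covariance matrix of $(\log\xi,\xi^p/p)$ and let $\sigma_\lambda^2$ be the variance of $\xi^p/p$. Lemma \ref{lem:L} shows that \eqref{eq:L} has exactly one solution, and that every $\theta\in(0,1)\setminus\{\theta_p\}$ determines exactly one $\lambda=\lambda(\theta)$ with $\Psi'(\lambda)=\log\theta$. This $\lambda$ has the sign of $\theta-\theta_p$. Finally, let
$$J_p(\theta):=\lambda\log\theta-\Psi(\lambda)>0.$$

\begin{thm}\label{thm:main}
Fix $1\le p<\infty$ and $\theta\in(0,1)\setminus\{\theta_p\}$, and let $\lambda=\lambda(\theta)$. As $n\to\infty$, the following hold.
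\begin{enumerate}
\item[i)] If $\theta\in(\theta_p,1)$, then
$$\sup_{\|\cdot\|\in\cN_{n,p}}\Pro[\cR_n>\theta]=\frac{1+\lambda}{2\pi n\,\lambda^2\sqrt{\det\Sigma_\lambda}}\;e^{-nJ_p(\theta)}\,(1+o(1)).$$
\item[ii)] If $\theta\in(0,\theta_p)$, then
$$\inf_{\|\cdot\|\in\cN_{n,p}}\Pro[\cR_n<\theta]=(1+\lambda)^2\sigma_\lambda\;e^{-nJ_p(\theta)}\,(1+o(1)).$$
\end{enumerate}
In both cases the same asymptotics hold for the particular norm
\begin{equation}\label{eq:best}
\|x\|=\max\Big\{M_p(x),\ \frac{\|x\|_\infty}{L_\lambda}\Big\}.
\end{equation}
\end{thm}

Thus $\theta_p$ is the supremum of the constants with which norms from $\cN_{n,p}$ allow reversal with high probability. It exceeds $e^{m_p}$, since $\psi(1/p)+p=\psi(1+1/p)<\log(1+1/p)$. For $p=1$ the two values are $2/e\approx0.736$ and $e^{-\gamma}\approx0.561$. If $e^{m_p}<\theta<\theta_p$, then reversal is exponentially unlikely on the $\ell_p^n$-ball, whereas for \eqref{eq:best} its failure is exponentially unlikely.

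Outside this interval the $\ell_p^n$-ball is not optimal either. The optimal prefactors have orders $n^{-1}$ and $1$, as against $n^{-1/2}$ in \eqref{eq:KT}. Since $M_p\in\cN_{n,p}$, this forces $J_p<\mathcal I_p$ on $(\theta_p,1)$ and $J_p>\mathcal I_p$ on $(0,e^{m_p})$. For $p=1$, the quantities in part ii) have an elementary parametrization by $z>0$: with $E=(e^z-1)/z$,
$$\lambda=\frac1E-1,\qquad L_\lambda=\frac{zE}{E-1},\qquad\theta=L_\lambda e^{-E},\qquad J_1(\theta)=E-\frac1E-z.$$

For general unconditional bodies, the closest earlier work known to us is that of Bobkov and Nazarov \cite{BN}, who compare such a body with a cube and a cross-polytope up to dilations by absolute constants. Such dilations change volumes by exponential factors, so a finer comparison is needed here. We use an increasing map of the half-line that lies below the identity and touches it only at $L_\lambda$. Applied to every coordinate, it gives the exponent $J_p$. To get the prefactor, we apply it only to the smallest and the largest coordinates and resample all the others.

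Section \ref{sec:rep} expresses the tails of $\cR_n$ through a log-concave random variable. Section \ref{sec:weights} introduces the map and shows that only one empirical distribution of the coordinates is relevant. Section \ref{sec:density} provides the local limit theorem and the resampling step, and Section \ref{sec:proof} contains the proof of Theorem \ref{thm:main}.

\section{Probabilistic Representation}\label{sec:rep}

Let $n\ge2$ and $\|\cdot\|\in\cN_{n,p}$. From now on $X$ is uniform in $K_+:=K\cap(0,\infty)^n$, which does not affect the law of $\cR_n$. For $x\in(0,\infty)^n$ put
$$G(x):=\sum_{i=1}^n\log x_i,\qquad S(x):=\frac1p\sum_{i=1}^n(x_i^p-1).$$
On $K_+$ we have $G\le S\le0$, and $K_+$ is stable under decreasing the coordinates. Let $F$ and $q$ be the distribution function and the density of $G=G(X)$. Throughout,
$$g:=n\log\theta.$$
The next lemma rests on the convexity of unconditional bodies in logarithmic coordinates, a familiar device (see e.g.\ \cite{CFM}).

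\begin{lemma}\label{lem:rep}
The density $q$ is positive, continuous and log-concave on $(-\infty,0)$. For $\theta\in(0,1)$,
\begin{equation}\label{eq:rep}
\Pro[\cR_n<\theta]=F(g)-q(g),\qquad\Pro[\cR_n>\theta]=1-F(g)+q(g).
\end{equation}
Moreover, for $0<\delta<|\log\theta|$,
\begin{align}
\Pro[g<G\le g+\delta]&\ge\delta\Big(1-\frac{\delta}{|\log\theta|}\Big)q(g),\label{eq:slab}\\
F(g)&\le(1+e^3\theta^{-2})\,\Pro[\cR_n<\theta].\label{eq:FvsR}
\end{align}
\end{lemma}

\begin{proof}
The set $Y=\{y\in\R^n:(e^{-y_1},\ldots,e^{-y_n})\in K\}$ is convex, contains $0$, and is stable under adding vectors from $[0,\infty)^n$. Let $s(r)$ be the volume of its section by $\{\sum y_i=r\}$, measured in the coordinates $y_1,\ldots,y_{n-1}$. Then
$$q(-r)=e^{-r}s(r)/\vol_n(K_+).$$
The function $s$ is positive and nondecreasing on $(0,\infty)$, and $s^{1/(n-1)}$ is concave by the Brunn-Minkowski inequality. This gives the first assertion. It also gives $q(g')\ge(g'/g)^{n-1}q(g)$ for $g\le g'<0$, and \eqref{eq:slab} follows from Bernoulli's inequality.

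Put $Z=n\log\cR_n$. The variable $Z-G=-n\log\|X\|$ is standard exponential and independent of $Z$. Hence $F(t)=\Pro[Z\le t]+\E[e^{t-Z};Z>t]$, and the last term is a density of $G$. By continuity, $\Pro[Z\le t]=F(t)-q(t)$ for all $t<0$. In particular $Z$ has no atoms in $(-\infty,0)$, and \eqref{eq:rep} follows.

Now let $r=-g$. Since $q(g)\le F(g)\le1$ and $\vol_n(K_+)\le n^n/n!\le e^n$, we have $s(r)^{1/(n-1)}\le(e/\theta)^2$. The section at height $r+1$ contains the Minkowski sum of the section at height $r$ and a simplex of volume $1/(n-1)!$. Therefore
$$s(r+1)^{1/(n-1)}\ge s(r)^{1/(n-1)}+\frac1{n-1},$$
and so $s(r+1)\ge(1+\theta^2e^{-2})s(r)$. We obtain
$$F(g)-q(g)=\frac1{\vol_n(K_+)}\int_r^\infty e^{-t}\big(s(t)-s(r)\big)\dint t\ge\theta^2e^{-3}q(g),$$
which is \eqref{eq:FvsR}.
\end{proof}

\section{Comparison of Weights}\label{sec:weights}

Write $W_\lambda(x)=\int_0^xw_\lambda$, and define an increasing map $T_\lambda$ on $(0,\infty)$ by
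$$W_\lambda(T_\lambda x)=\int_0^xk_\lambda(s)\dint s.$$

\begin{lemma}\label{lem:L}
Let $\lambda\in(-1,\infty)\setminus\{0\}$.
\begin{enumerate}
\item[i)] Equation \eqref{eq:L} has a unique positive solution $L_\lambda$. It exceeds $1$ and is smooth in $\lambda$. We have $T_\lambda x\le x$, with equality only at $x=L_\lambda$, and $T_\lambda$ maps $\mu_\lambda$ to $\nu_\lambda$.
\item[ii)] We have $\int x^p\dint\nu_\lambda<\int x^p\dint\mu_\lambda=1$. Furthermore, $\Psi'(\lambda)$ equals $\int\log x\dint\mu_\lambda$ if $\lambda>0$, and $\int\log x\dint\nu_\lambda$ if $\lambda<0$.
\item[iii)] The function $\Psi'$ is an increasing bijection from $(-1,0)$ to $(-\infty,\log\theta_p)$, and from $(0,\infty)$ to $(\log\theta_p,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Put
$$\rho_\lambda(x)=\frac1{W_\lambda(x)}\int_0^xw_\lambda e^{|\lambda|\varphi},\qquad \Delta(x)=W_\lambda(x)\big(e^{|\lambda|\varphi(x)}-\rho_\lambda(x)\big).$$
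Equation \eqref{eq:L} says that $\Delta(L)=0$. The derivative $\Delta'=W_\lambda\cdot(e^{|\lambda|\varphi})'$ is positive on $(0,1)$ and negative on $(1,\infty)$, while $\Delta(0+)=0>\Delta(\infty)$. So $\Delta$ has a single zero $L_\lambda>1$. It is simple, and hence smooth in $\lambda$. Since $\rho_\lambda'=w_\lambda\Delta/W_\lambda^2$, the function $\rho_\lambda$ has a strict global maximum at $L_\lambda$, with value $e^{|\lambda|\varphi(L_\lambda)}$. Thus $\int_0^xk_\lambda\le W_\lambda(x)$, with equality only at $L_\lambda$, and the assertions on $T_\lambda$ follow.

ii) With $c=1+\min\{\lambda,0\}$ we have $(xk_\lambda)'=(c+|\lambda|(1-x^p))k_\lambda$ and $L_\lambda k_\lambda(L_\lambda)=cW_\lambda(L_\lambda)=c\int_0^{L_\lambda}k_\lambda$. Integration gives $\int x^p\dint\mu_\lambda=1$, and the inequality for $\nu_\lambda$ follows from i). Next, $\Psi(\lambda)=\mathrm{sgn}(\lambda)\log\rho_\lambda(L_\lambda)$. As $\rho_\lambda'(L_\lambda)=0$, we may keep $L_\lambda$ fixed when differentiating in $\lambda$. For $\lambda>0$ this gives $\Psi'=\int\varphi\dint\mu_\lambda$. For $\lambda<0$ it gives $\Psi'=\int\log x\dint\nu_\lambda-\frac1p\int(x^p-1)\dint\mu_\lambda$. Both reduce to the stated formulas.

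iii) As $\lambda\to0$ we have $\Delta(x)/|\lambda|\to x-x^{p+1}/(p+1)$ for each $x$. Hence $L_\lambda\to(1+p)^{1/p}$, and $\Psi'(\lambda)\to\log\theta_p$ by ii).

For $\tau,\lambda>0$ we have $\Psi(\tau)\ge\log\rho_\tau(L_\lambda)$, with equality at $\tau=\lambda$. Therefore $\Psi''(\lambda)\ge\mathrm{Var}_{\mu_\lambda}\varphi>0$. Also $0\ge\Psi(\lambda)/\lambda\ge\lambda^{-1}\log\rho_\lambda(2)\to0$ as $\lambda\to\infty$, so that $\Psi'(\infty)=0$.

For $\lambda<0$ put $z=|\lambda|L_\lambda^p/p$. Then \eqref{eq:L} becomes
$$E(z):=\int_0^1e^{z(1-s^p)}\dint s=\frac1{1+\lambda}.$$
So $z$ increases from $0$ to $\infty$ as $\lambda$ decreases from $0$ to $-1$. By ii),
$$\Psi'(\lambda)=\log L_\lambda-\frac1{1+\lambda}=\frac1p\log\frac{pz}{E(z)-1}+\Big(\frac1p\log E(z)-E(z)\Big).$$
The first term decreases in $z$, because $E$ is convex and $E(0)=1$. The second decreases strictly to $-\infty$.
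\end{proof}

Consequently, $\tau\mapsto\tau\log\theta-\Psi(\tau)$ is strictly concave on whichever of $(-1,0)$ and $(0,\infty)$ contains $\lambda(\theta)$. Its maximum there is $J_p(\theta)$, which is positive since $\Psi(\tau)\to0$ as $\tau\to0$. We record the identities
\begin{equation}\label{eq:products}
\begin{aligned}
\prod_iw_\tau(x_i)&=1,&\prod_ik_\tau(x_i)&=e^{\tau(G-S)-n\Psi(\tau)}&&\text{if }\tau>0,\\
\prod_iw_\tau(x_i)&=e^{\tau G},\qquad&\prod_ik_\tau(x_i)&=e^{\tau S+n\Psi(\tau)}&&\text{if }\tau<0.
\end{aligned}
\end{equation}

We shall use a multivariate form of Hardy's lemma on monotone functions. If $\tilde k>0$ satisfies $\int_0^x\tilde k\le W_\tau(x)$ for all $x>0$, then
\begin{equation}\label{eq:hardy}
\E\prod_i\tilde k(X_i)\le\E\prod_iw_\tau(X_i).
\end{equation}
Indeed, $x\mapsto W_\tau^{-1}(\int_0^x\tilde k)$ lies below the identity and maps $\tilde k\dint x$ to a restriction of $w_\tau\dint x$. Applied in each coordinate, it sends $K_+$ into itself. Taking $\tilde k=k_\tau$ and using $S\le0$, we get for every norm in $\cN_{n,p}$
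\begin{equation}\label{eq:moments}
\E e^{\tau G}\le e^{n\Psi(\tau)}\quad(\tau>0),\qquad\E e^{\tau G}\ge e^{n\Psi(\tau)}\quad(-1<\tau<0).
\end{equation}

Away from $L_\tau$ there is room to perturb $k_\tau$, and this leads to a stability estimate. Fix $\lambda$, and write $\mu,\nu,L,T$ for $\mu_\lambda,\nu_\lambda,L_\lambda,T_\lambda$. Let $\pi_x=\frac1n\sum\delta_{x_i}$ and $\log_-s=\max\{-\log s,0\}$. Denote by $\cT_n(\eta)$ the set of $x\in(0,\infty)^n$ with
$$\sup_{s>0}\big|\pi_x(0,s]-\mu(0,s]\big|\le\eta\qquad\text{and}\qquad\int\log_-\dint\pi_x\le\int\log_-\dint\mu+\eta.$$

\begin{proposition}\label{prop:stab}
Let $\lambda_n\to\lambda$. There is a sequence $\eta_n\to0$ such that the sets $\cT_n=\cT_n(\eta_n)$ satisfy, for all large $n$ and all norms in $\cN_{n,p}$,
$$\E\Big[\prod_ik_{\lambda_n}(X_i);\,X\notin\cT_n\Big]\le n^{-2}\,\E\prod_iw_{\lambda_n}(X_i).$$
\end{proposition}

\begin{proof}
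Let $h$ be measurable, with $|h|\le C(1+\log_-)$ and $\int h\dint\mu<0$. We claim that there is an $\varepsilon>0$ such that
\begin{equation}\label{eq:admissible}
\int_0^xk_\tau e^{\varepsilon h}\le W_\tau(x)\qquad\text{for all }x>0\text{ and all }\tau\text{ close to }\lambda.
\end{equation}
Put $H_\tau(x)=\int_0^xk_\tau h$. Uniformly in $x$ and in $\tau$ near $\lambda$, the function $H_\tau$ is bounded and
$$\int_0^xk_\tau e^{\varepsilon h}=\int_0^xk_\tau+\varepsilon H_\tau(x)+O(\varepsilon^2).$$
Since $H_\lambda(L)<0$, we have $H_\tau\le-c<0$ on an open interval $I$ around $L$. This gives \eqref{eq:admissible} on $I$ for small $\varepsilon$. Near zero, $k_\tau e^{\varepsilon h}/w_\tau=O(x^{|\tau|-C\varepsilon})$, so \eqref{eq:admissible} holds on a fixed interval $(0,x_0]$ for all small $\varepsilon$. On $[x_0,\infty)\setminus I$, the difference $W_\tau(x)-\int_0^xk_\tau$ is bounded away from zero, uniformly for $\tau$ near $\lambda$. This follows from Lemma \ref{lem:L} i), continuity, and the fact that the difference tends to infinity with $x$. The claim is proved.

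By \eqref{eq:hardy} and \eqref{eq:admissible}, for $\eta>0$ and large $n$,
$$\E\Big[\prod_ik_{\lambda_n}(X_i);\,\sum_ih(X_i)\ge\frac{\eta n}4\Big]\le e^{-\varepsilon\eta n/4}\,\E\prod_iw_{\lambda_n}(X_i).$$
Choose an integer $m\ge2/\eta$ and points $s_1<\dots<s_m=L$ with $\mu(0,s_j]=j/m$. The complement of $\cT_n(\eta)$ is covered by the events $\{\sum h(x_i)\ge\eta n/4\}$ for the finitely many functions
$$h=\pm\Big(\ind_{(0,s_j]}-\frac jm\Big)-\frac\eta4,\qquad h=\log_--\int\log_-\dint\mu-\frac\eta4.$$
So the asserted bound holds for each fixed $\eta$ once $n$ is large. It remains to let $\eta_n$ tend to zero slowly enough.
\end{proof}

\section{Density Approximation and Resampling}\label{sec:density}

We need a local limit theorem for triangular arrays. The argument is the classical Fourier one, and the use of the Hausdorff-Young inequality follows Liao and Ramanan \cite{LR} (see also \cite[Section 3]{KT}).

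\begin{lemma}\label{lem:LLT}
Let $h_n$ be uniformly bounded probability densities on a fixed interval $(0,C]$ that converge in $L^1$ to $h$. Let $\Phi(x)=(\log x,x^p/p)$ and $d=2$, or let $\Phi$ be one of these two components and $d=1$. Let $\Sigma$ be the covariance matrix of $\Phi$ under $h$. If $N=N_n\to\infty$ and $\xi_1,\ldots,\xi_N$ are independent with density $h_n$, then $\sum\Phi(\xi_i)$ has a continuous density for large $n$. This density is everywhere at most
$$(2\pi N)^{-d/2}(\det\Sigma)^{-1/2}(1+o(1)),$$
and it is of this form uniformly at bounded distance from the mean.
\end{lemma}

\begin{proof}
Let $\chi_n$ be the characteristic function of $\Phi(\xi_1)$, and put $r=1+1/(2p)$. For $d=1$ the density of $\Phi(\xi_1)$ is bounded in $L^r$, since $\int_0^C|\Phi'|^{1-r}<\infty$. For $d=2$ the map $(x,y)\mapsto\Phi(x)+\Phi(y)$ is injective on $\{x<y\}$, with Jacobian $|x^p-y^p|/(xy)\ge C^{-2}|x-y|^p$. As $|x-y|^{-1/2}$ is locally integrable, the density of $\Phi(\xi_1)+\Phi(\xi_2)$ is bounded in $L^r$. In both cases the Hausdorff-Young inequality gives $\sup_n\int|\chi_n|^{4p+2}<\infty$.

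The functions $\chi_n$ converge uniformly, and the square of their limit is the characteristic function of an absolutely continuous law. Hence $\limsup_n\sup_{|t|\ge\delta}|\chi_n(t)|<1$ for each $\delta>0$. The third moments are bounded and the covariances tend to the positive definite matrix $\Sigma$, so $|\chi_n(t)|\le e^{-c|t|^2}$ near zero. It follows that the characteristic function of $N^{-1/2}\sum(\Phi(\xi_i)-\E\Phi(\xi_i))$ converges in $L^1$ to $e^{-\langle\Sigma t,t\rangle/2}$. By Fourier inversion the densities converge uniformly.
\end{proof}

Next we separate the extreme coordinates from the others. Fix $0<a<b<L$ and put
$$n_-=\lceil n\mu(0,a]\rceil,\qquad n_+=\lceil n\mu(b,L]\rceil,\qquad N=n-n_--n_+,$$
so that $N/n\to\varrho:=\mu(a,b)$. Let $\Omega$ be the set of $u=(u^-,u^+)\in(0,\infty)^{n_-}\times(0,\infty)^{n_+}$ for which the interval $I(u):=(\max u^-,\min u^+)$ is nonempty. For every permutation invariant $\Xi\ge0$,
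\begin{equation}\label{eq:split}
\int_{(0,\infty)^n}\Xi(x)\dint x=C_n\int_\Omega\int_{I(u)^N}\Xi(u,v)\dint v\dint u,\qquad C_n=\frac{n!}{n_-!\,n_+!\,N!}.
\end{equation}
Let $f$ be the average of $\ind_{K_+}$ over all permutations of the coordinates. It is symmetric, is nonincreasing in each coordinate, and vanishes on $\{S>0\}$. For permutation invariant sets $A$ we have $\vol_n(K_+\cap A)=\int_Af$.

Let $\cT_n=\cT_n(\eta_n)$ with $\eta_n\to0$. Let $U_n$ consist of those $u\in\Omega$ for which $(u,v)\in\cT_n$ for a set of $v\in I(u)^N$ of positive measure. The density of $\mu$ is positive on $(0,L)$, so the endpoints of $I(u)$ tend to $a$ and $b$, uniformly in $u\in U_n$.

We let $T_\tau$ act coordinatewise on $\Omega$. Given a null sequence $\varepsilon_n\ge0$, choose a null sequence $\varepsilon_n'$ such that
$$U_n':=\{u'\in\Omega:\text{the endpoints of }I(u')\text{ are within }\varepsilon_n'\text{ of }Ta\text{ and }Tb\}$$
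contains $T_\tau U_n$ whenever $|\tau-\lambda|\le\varepsilon_n$. Finally, we abbreviate
$$k_\tau[u]=\Big(\int_{I(u)}k_\tau\Big)^N\prod_ik_\tau(u_i),\qquad w_\tau[u]=\Big(\int_{I(u)}w_\tau\Big)^N\prod_iw_\tau(u_i).$$
The next lemma replaces the middle coordinates by one deterministic vector. After that, the norm no longer enters the integration over these coordinates.

\begin{lemma}\label{lem:resample}
There are $c>0$ and vectors $z=z^{(n)}\in(0,\infty)^N$ such that the following hold for all large $n$, all norms in $\cN_{n,p}$ and all $\tau$ with $|\tau-\lambda|\le\varepsilon_n$.
\begin{enumerate}
\item[i)] If $v\in I(u)^N$ and $(u,v)\in\cT_n$, then $f(u,v)\le f(u,z)$.
\item[ii)] If $u'\in U_n'$ and $V$ has $N$ independent coordinates with density proportional to $w_\tau$ on $I(u')$, then $\Pro[f(u',V)<f(u',z)]\le2e^{-cn}$.
\item[iii)] For every measurable $B\subset\Omega$,
$$\int_{U_n}\ind_B(T_\tau u)\,f(u,z)\,k_\tau[u]\dint u\le\int_{U_n'\cap B}f(u',z)\,w_\tau[u']\dint u'.$$
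\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q:[0,1]\to[a,b]$ be the quantile function of $\mu$ conditioned on $(a,b)$. By Lemma \ref{lem:L}, $\zeta:=\min_{[a,b]}(x-Tx)>0$. Put $z_j=Q(j/N)-\zeta/2$.

In i), the $j$-th smallest coordinate of $v$ is $Q(j/N)+o(1)$, uniformly in $j$ and $(u,v)$. So it exceeds $z_j$, and we use that $f$ is symmetric and nonincreasing.

In ii), the law of $V_1$ tends in total variation to $\nu$ conditioned on $(Ta,Tb)$, uniformly in $u'$ and $\tau$. This limit has the continuous quantile function $T\circ Q\le Q-\zeta$. The Dvoretzky-Kiefer-Wolfowitz inequality \cite{Massart} states that an empirical distribution function of $N$ independent samples is at uniform distance more than $t$ from the true one with probability at most $2e^{-2Nt^2}$. Hence, outside an event of probability $2e^{-cn}$, the $j$-th smallest coordinate of $V$ is at most $z_j$ for every $j$.

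For iii), note that $I(T_\tau u)=T_\tau I(u)$. So $T_\tau$ maps $k_\tau[u]\dint u$ to a restriction of $w_\tau[u']\dint u'$. In addition, $f(u,z)\le f(T_\tau u,z)$.
\end{proof}

\section{Proof of Main Result}\label{sec:proof}

We write $\lambda=\lambda(\theta)$ and $J=J_p(\theta)$, so that $nJ=\lambda g-n\Psi(\lambda)$. Let $\Sigma_{a,b}$ and $\sigma_{a,b}$ be defined like $\Sigma_\lambda$ and $\sigma_\lambda$, but with $\mu$ conditioned on $(a,b)$. We always let $n\to\infty$ first, and then $a\downarrow0$ and $b\uparrow L$. The symbol $\sim$ between sequences means that their ratio tends to one, and $\E_\mu$, $\E_\nu$ denote expectations under $\mu^{\otimes n}$, $\nu^{\otimes n}$. For the norm \eqref{eq:best}, which belongs to $\cN_{n,p}$ because $L>1$, we have
$$K_+=\{x\in(0,L]^n:S(x)\le0\}.$$

\begin{proof}[Proof of Theorem \ref{thm:main} \textup{i)}]
Here $\lambda>0$, and \eqref{eq:products} can be written as
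\begin{equation}\label{eq:tiltplus}
1=e^{-nJ}\,e^{-\lambda(G-g)+\lambda S}\prod_ik_\lambda(x_i).
\end{equation}
Set $P_n=e^{-nJ}/(2\pi n\lambda^2\sqrt{\det\Sigma_\lambda})$.

\smallskip
\emph{Step 1: the norm \eqref{eq:best}.} The measure $\nu$ is uniform on $(0,L]$ and $\int x^p\dint\nu<1$. So $\vol_n(K_+)\sim L^n$ by the law of large numbers. By Lemma \ref{lem:L} ii), the vector $(G-g,S)$ is centred under $\mu^{\otimes n}$. Denote its density by $r_n$. Since $\int_0^Lk_\lambda=L$, equation \eqref{eq:tiltplus} gives
$$q(g+t)=\frac{L^ne^{-nJ}}{\vol_n(K_+)}\,e^{-\lambda t}\int_{-\infty}^0e^{\lambda s}r_n(t,s)\dint s.$$
Lemma \ref{lem:LLT} and dominated convergence yield $q(g)\sim\lambda P_n$ and $1-F(g)\sim P_n$. By \eqref{eq:rep}, $\Pro[\cR_n>\theta]\sim(1+\lambda)P_n$.

\smallskip
\emph{Step 2: arbitrary norms.} All estimates in this step are uniform over $\cN_{n,p}$. Take $\cT_n$ from Proposition \ref{prop:stab} with $\lambda_n=\lambda$, and take $\varepsilon_n=0$. Fix $\delta\in(0,\infty]$ and let $A=\{g<G\le g+\delta\}$. On $A\cap K_+$ we have $\prod k_\lambda(x_i)\ge e^{nJ}$, so that
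$$\Pro[X\in A\setminus\cT_n]\le n^{-2}e^{-nJ}=o(P_n).$$
Let $u\in U_n$. We insert \eqref{eq:tiltplus} and apply the upper bound of Lemma \ref{lem:LLT} to the density proportional to $k_\lambda$ on $I(u)$. Uniformly in $u$, this gives
$$\vol_N\{v\in I(u)^N:(u,v)\in A,\ S(u,v)\le0\}\le e^{-nJ}k_\lambda[u]\,\frac{(1-e^{-\lambda\delta})(1+o(1))}{2\pi N\lambda^2\sqrt{\det\Sigma_{a,b}}}.$$
Hence, by \eqref{eq:split} and Lemma \ref{lem:resample} i),
$$\vol_n(K_+\cap A\cap\cT_n)\le e^{-nJ}\,\frac{(1-e^{-\lambda\delta})(1+o(1))}{2\pi N\lambda^2\sqrt{\det\Sigma_{a,b}}}\;C_n\int_{U_n}f(u,z)k_\lambda[u]\dint u.$$
Since $w_\lambda=1$, parts iii) and ii) of the same lemma show that
$$C_n\int_{U_n}f(u,z)k_\lambda[u]\dint u\le(1+o(1))\,C_n\int_{U_n'}\int_{I(u')^N}f(u',v)\dint v\dint u'\le(1+o(1))\,\vol_n(K_+).$$
Letting $a\downarrow0$ and $b\uparrow L$, we arrive at
$$\Pro[g<G\le g+\delta]\le(1-e^{-\lambda\delta}+o(1))P_n.$$
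The choice $\delta=\infty$ gives $1-F(g)\le(1+o(1))P_n$. Using \eqref{eq:slab} and letting $\delta\downarrow0$ gives $q(g)\le(\lambda+o(1))P_n$. By \eqref{eq:rep}, the upper bound matches Step 1.
\end{proof}

In part ii) the local limit theorem is needed as a lower bound. This is available only near the mean of $G$, and that mean depends on the extreme coordinates. We deal with this by averaging over the parameter of the map.

\begin{proof}[Proof of Theorem \ref{thm:main} \textup{ii)}]
Here $-1<\lambda<0$. For $\tau\in(-1,0)$, \eqref{eq:products} gives
\begin{equation}\label{eq:tiltminus}
1=e^{-\tau g}\,e^{|\tau|(G-g)}\prod_iw_\tau(x_i)=e^{-n\Psi(\tau)}\,e^{|\tau|S}\prod_ik_\tau(x_i).
\end{equation}

\smallskip
\emph{Step 1: nearly optimal norms.} Consider any sequence of norms in $\cN_{n,p}$ with
\begin{equation}\label{eq:near}
F(g)=O(e^{-nJ}).
\end{equation}
Let $\gamma_n=q(g)/F(g)\in(0,1]$ and $\lambda_n=-(1-\frac1n)\gamma_n$. The function $F$ is log-concave because $q$ is, so $F(t)\le F(g)e^{\gamma_n(t-g)}$ for all $t$. Thus $G$ is stochastically larger than $g-\gamma_n^{-1}(\log F(g)+\mathcal E)$, where $\mathcal E$ is standard exponential. Together with \eqref{eq:moments} and the maximality of $J$, this gives, for some constant $C$,
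\begin{equation}\label{eq:chain}
e^{n\Psi(\lambda_n)}\le\E e^{\lambda_nG}\le n\,e^{\lambda_ng}F(g)^{1-1/n}\le Cn\,e^{\lambda_ng-nJ}\le Cn\,e^{n\Psi(\lambda_n)}.
\end{equation}
Therefore $\lambda_n\log\theta-\Psi(\lambda_n)\to J$, and strict concavity forces $\lambda_n\to\lambda$. By \eqref{eq:rep},
\begin{equation}\label{eq:slope}
\Pro[\cR_n<\theta]=(1-\gamma_n)F(g)\sim(1+\lambda)F(g).
\end{equation}
Let $\cT_n$ be the sets that Proposition \ref{prop:stab} provides for this sequence $\lambda_n$. On $K_+$ we have $\prod k_{\lambda_n}(x_i)\ge e^{n\Psi(\lambda_n)}$. So \eqref{eq:chain} implies, for large $n$,
\begin{equation}\label{eq:typical}
\Pro[X\notin\cT_n]\le C/n.
\end{equation}

\smallskip
\emph{Step 2: the norm \eqref{eq:best}.} Under $\mu^{\otimes n}$ the sum $S$ is centred. Under $\nu^{\otimes n}$ the sum $G-g$ is centred with variance $n(1+\lambda)^{-2}$, and $\{S>0\}$ has exponentially small probability because $\int x^p\dint\nu<1$. By \eqref{eq:tiltminus} and Lemma \ref{lem:LLT},
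\begin{align*}
\vol_n(K_+)&=e^{-n\Psi(\lambda)}W_\lambda(L)^n\,\E_\mu[e^{|\lambda|S};S\le0]\sim\frac{e^{-n\Psi(\lambda)}W_\lambda(L)^n}{|\lambda|\sigma_\lambda\sqrt{2\pi n}},\\
\vol_n(K_+\cap\{G\le g\})&=e^{-\lambda g}W_\lambda(L)^n\,\E_\nu[e^{|\lambda|(G-g)};G\le g,\,S\le0]\sim\frac{(1+\lambda)e^{-\lambda g}W_\lambda(L)^n}{|\lambda|\sqrt{2\pi n}}.
\end{align*}
Hence $F(g)\sim(1+\lambda)\sigma_\lambda e^{-nJ}$, and \eqref{eq:slope} gives the asserted asymptotics for this norm.

Now choose for each $n$ a norm that comes within $e^{-nJ}/n$ of the infimum. By the example just treated and \eqref{eq:FvsR}, these norms satisfy \eqref{eq:near}. In view of \eqref{eq:slope}, it remains to prove for them that
\begin{equation}\label{eq:goal}
\liminf_{n\to\infty}e^{nJ}F(g)\ge(1+\lambda)\sigma_\lambda.
\end{equation}
We use the notation of Section \ref{sec:density} with the sets $\cT_n$ from Step 1.

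\smallskip
\emph{Step 3: adjusting the parameter.} For a bounded interval $I\subset(0,\infty)$, let $\ell_\tau(I)$ be the mean of $\log x$ under the density proportional to $x^\tau$ on $I$. Put
$$D_\tau(u')=\sum_i\log u_i'+N\ell_\tau(I(u'))-g,\qquad u'\in\Omega.$$
This is the mean of $G(u',V)-g$ for $V$ as in Lemma \ref{lem:resample} ii). Explicitly,
$$\log T_\tau x=\frac1{1+\tau}\log\Big((1+\tau)e^{\Psi(\tau)}\int_0^xe^{\tau(s^p-1)/p}\dint s\Big).$$
So $\log T_\tau x$ and $\partial_\tau\log T_\tau x$ are jointly continuous, and both are $O(1+\log_-x)$ for $\tau$ near $\lambda$.

Along any sequence $u\in U_n$, the measures $\frac1n\sum\delta_{u_i}$ converge weakly to the restriction of $\mu$ to $(a,b)^c$. The second condition in the definition of $\cT_n$ ensures that the integrals of $\log_-$ converge as well. It follows that the functions $\tau\mapsto n^{-1}D_\tau(T_\tau u)$ converge together with their derivatives, uniformly in $u\in U_n$ and in $\tau$ near $\lambda$, to
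$$\Theta_{a,b}(\tau)=\int_{(a,b)^c}\log T_\tau\dint\mu+\varrho\,\frac{\int_a^bk_\tau\log T_\tau}{\int_a^bk_\tau}-\log\theta.$$
By Lemma \ref{lem:L}, $\Theta_{a,b}(\lambda)=\int\log x\dint\nu-\log\theta=0$. Put $\kappa_{a,b}=\Theta_{a,b}'(\lambda)$. As $a\downarrow0$ and $b\uparrow L$, dominated convergence gives
\begin{equation}\label{eq:kappa}
\kappa_{a,b}\to\frac{\textup d}{\textup d\tau}\Big|_{\tau=\lambda}\frac{\int_0^Lk_\tau\log T_\tau}{\int_0^Lk_\tau}=\frac{\textup d}{\textup d\tau}\Big|_{\tau=\lambda}\Big(\log T_\tau L-\frac1{1+\tau}\Big)=\frac1{(1+\lambda)^2}.
\end{equation}
The last equality holds because $T_\tau L\le L=T_\lambda L$. We take $a$ and $b$ so close to $0$ and $L$ that $\kappa_{a,b}>0$.

Choose $\varepsilon_n\to0$ so slowly that $1+\sup_{u\in U_n}|D_\lambda(Tu)|=o(n\varepsilon_n)$, and let $\Lambda_n=[\lambda-\varepsilon_n,\lambda+\varepsilon_n]$. On $\Lambda_n$, the function $\tau\mapsto D_\tau(T_\tau u)$ has slope $n(\kappa_{a,b}+o(1))$ and passes through all of $[-1,1]$. Hence
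\begin{equation}\label{eq:time1}
\int_{\Lambda_n}\ind\{|D_\tau(T_\tau u)|\le1\}\dint\tau=\frac{2+o(1)}{n\kappa_{a,b}}\qquad\text{uniformly in }u\in U_n.
\end{equation}
Let $s_{a,b}^2$ be the variance of $\log x$ under $\nu$ conditioned on $(Ta,Tb)$. The derivative $\partial_\tau\ell_\tau(I)$ is the variance of $\log x$ under the density defining $\ell_\tau(I)$. So $\partial_\tau D_\tau(u')=n(\varrho s_{a,b}^2+o(1))$ for $u'\in U_n'$ and $\tau\in\Lambda_n$, and
\begin{equation}\label{eq:time2}
\int_{\Lambda_n}\ind\{|D_\tau(u')|\le1\}\dint\tau\le\frac{2+o(1)}{n\varrho s_{a,b}^2}\qquad\text{uniformly in }u'\in U_n'.
\end{equation}

\smallskip
\emph{Step 4: comparison of the volumes.} Define
$$A(u)=C_n\int_{I(u)^N}(f\ind_{\cT_n})(u,v)\dint v,\qquad A'(u')=C_n\int_{I(u')^N}(f\ind_{\{G\le g\}})(u',v)\dint v.$$
By \eqref{eq:split} and \eqref{eq:typical},
\begin{equation}\label{eq:masses}
\int_{U_n}A(u)\dint u\sim\vol_n(K_+),\qquad\int_\Omega A'(u')\dint u'=F(g)\,\vol_n(K_+).
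\end{equation}
Let $\tau\in\Lambda_n$ and $B_\tau=\{u'\in\Omega:|D_\tau(u')|\le1\}$. The next estimates are uniform in $\tau$, $u$ and $u'$.

For $u\in U_n$ we use Lemma \ref{lem:resample} i), the fact that $f$ vanishes on $\{S>0\}$, and the last expression in \eqref{eq:tiltminus}. The upper bound in Lemma \ref{lem:LLT}, applied to $S$, gives
$$A(u)\le C_n\,e^{-n\Psi(\tau)}f(u,z)\,k_\tau[u]\,\frac{1+o(1)}{|\lambda|\sigma_{a,b}\sqrt{2\pi N}}.$$
For $u'\in U_n'\cap B_\tau$ we use the middle expression in \eqref{eq:tiltminus} and Lemma \ref{lem:resample} ii). The mean of $G=G(u',V)$ is within distance $1$ of $g$, so Lemma \ref{lem:LLT} gives
\begin{align*}
A'(u')&\ge C_n\,e^{-\tau g}f(u',z)\,w_\tau[u']\,\Big(\E[e^{|\tau|(G-g)};G\le g]-2e^{-cn}\Big)\\
&=C_n\,e^{-\tau g}f(u',z)\,w_\tau[u']\,\frac{1+o(1)}{|\lambda|s_{a,b}\sqrt{2\pi N}}.
\end{align*}
Lemma \ref{lem:resample} iii) links these two bounds. Since $n\Psi(\tau)-\tau g\ge-nJ$ for every $\tau\in(-1,0)$, we obtain
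$$\int_{U_n'\cap B_\tau}A'(u')\dint u'\ge(1+o(1))\,\frac{\sigma_{a,b}}{s_{a,b}}\,e^{-nJ}\int_{U_n}\ind_{B_\tau}(T_\tau u)\,A(u)\dint u.$$
We integrate this over $\tau\in\Lambda_n$ and use \eqref{eq:time1}, \eqref{eq:time2} and \eqref{eq:masses}. The result is
$$\liminf_{n\to\infty}e^{nJ}F(g)\ge\frac{\varrho\,s_{a,b}\,\sigma_{a,b}}{\kappa_{a,b}}.$$
As $a\downarrow0$ and $b\uparrow L$, we have $\varrho\to1$, $s_{a,b}\to(1+\lambda)^{-1}$ and $\sigma_{a,b}\to\sigma_\lambda$. Together with \eqref{eq:kappa} this proves \eqref{eq:goal}, and with it the theorem.
\end{proof}

\begin{rmk}
In part ii) the optimal norm has to depend on $\theta$. Suppose that a sequence of norms attains the infimum up to a bounded factor. By \eqref{eq:FvsR} and \eqref{eq:typical}, the empirical distribution of $|X_1|,\ldots,|X_n|$ then converges in probability to $\mu_{\lambda(\theta)}$. These measures are distinct for distinct $\theta<\theta_p$. So no sequence of norms in $\cN_{n,p}$ is optimal, even up to a bounded factor, at two different levels below $\theta_p$.
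\end{rmk}

\begin{thebibliography}{99}

\bibitem{Aldaz} J.~M. Aldaz, \emph{Concentration of the ratio between the geometric and arithmetic means}, J. Theoret. Probab. \textbf{23} (2010), 498--508.

\bibitem{BR} R.~R. Bahadur and R. Ranga Rao, \emph{On deviations of the sample mean}, Ann. Math. Statist. \textbf{31} (1960), 1015--1027.

\bibitem{BN} S.~G. Bobkov and F.~L. Nazarov, \emph{On convex bodies and log-concave probability measures with unconditional basis}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1807, Springer, 2003, 53--69.

\bibitem{CFM} D. Cordero-Erausquin, M. Fradelizi and B. Maurey, \emph{The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems}, J. Funct. Anal. \textbf{214} (2004), 410--427.

\bibitem{GM} E. Gluskin and V. Milman, \emph{Note on the geometric-arithmetic mean inequality}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1807, Springer, 2003, 130--135.

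\bibitem{KPV} Z. Kabluchko, J. Prochno and V. Vysotsky, \emph{Yet another note on the arithmetic-geometric mean inequality}, Studia Math. \textbf{253} (2020), 39--55.

\bibitem{KT} T. Kaufmann and C. Th\"ale, \emph{Sharpening the probabilistic Arithmetic-Geometric Mean Inequality}, arXiv:2112.04340.

\bibitem{LR} Y.-T. Liao and K. Ramanan, \emph{Geometric sharp large deviations for random projections of $\ell_p^n$ spheres and balls}, arXiv:2001.04053.

\bibitem{Loz} G.~Ya. Lozanovskii, \emph{On some Banach lattices}, Siberian Math. J. \textbf{10} (1969), 419--431.

\bibitem{Massart} P. Massart, \emph{The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality}, Ann. Probab. \textbf{18} (1990), 1269--1283.

\bibitem{Thaele} C. Th\"ale, \emph{Another note on the inequality between geometric and $p$-generalized arithmetic mean}, Math. Nachr. \textbf{294} (2021).

\end{thebibliography}

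\end{document}
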